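# Minimax Regret under Logarithmic Loss on Arbitrary Outcome Spaces via Sequential Bracketing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential probability assignment under logarithmic loss when the outcomes range over an arbitrary, possibly continuous, space. We introduce a sequential bracketing entropy and prove that it determines the minimax regret of every expert class, up to one factor of $\log n$ in each direction. The constants are universal: they depend neither on the outcome space nor on upper or lower bounds for the densities. Both logarithms are necessary for this entropy. We also reduce online density estimation to binary prediction, which extends the $O(n^{p/(p+1)})$ bound of Bilodeau, Foster and Roy from two outcomes to arbitrary ones.

## 1 Introduction

Predicting a sequence under logarithmic loss is a basic problem in data compression, gambling and online density estimation. In round $t=1,\dots,n$, a *player* sees a context $x_t\in\mathcal X$ and announces a density $\hat p_t$ on an outcome space $(\mathcal Y,\mu)$. An adversary then reveals $y_t\in\mathcal Y$, and the player loses $-\log\hat p_t(y_t)$. The benchmark is a class $\mathcal F$ of *experts*, each of which is a conditional density $f(y\mid x)$.

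**Minimax Regret.** A player has regret at most $R$ if

$$\prod_{t=1}^n f(y_t\mid x_t)\le e^R\prod_{t=1}^n\hat p_t(y_t)\qquad\text{for all }f\in\mathcal F,\ x_{1:n},\ y_{1:n}.\tag{1}$$

The minimax regret $\mathcal R_n(\mathcal F)$ is the infimum of the achievable values of $R$. For binary outcomes, Bilodeau, Foster and Roy (2020) proved that

$$\mathcal R_n(\mathcal F)\le\inf_{\gamma>0}\{4n\gamma+c\,\mathcal H_\infty(\mathcal F,\gamma,n)\},\tag{2}$$

where $c\le4$ and $\mathcal H_\infty$ is the sequential entropy. They showed that (2) has the right order for Lipschitz experts, and that $\mathcal H_\infty$ cannot determine the regret in general. They left two problems open: finding an entropy that is tight for all classes, and handling infinite outcome spaces. We treat the two together: *Is there a covering quantity that determines the minimax regret of every class on every outcome space?*

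Large outcome spaces bring a new obstacle. Experts can be extremely close in Hellinger or total variation distance and still force linear regret, because the adversary can select the few outcomes on which they differ. A useful cover must therefore take the realized outcomes into account.

### 1.1 Overview of Results

Our covers consist of predictable functions that are close to the expert in an integrated distance and that dominate it, up to a factor $e^\eta$, *at the realized outcomes only*. Let $\mathcal H_{[\,]}(\mathcal F,\eta,\gamma,n)$ be the resulting entropy, and put

$$\Psi_n=\sup_{0<\eta\le1}\ \inf_{\gamma>0}\ \{n\gamma+\eta\,\mathcal H_{[\,]}(\mathcal F,\eta,\gamma,n)\}.$$

Our main result is that, for a universal constant $C$ and every class $\mathcal F$,

$$\frac{\Psi_n}{C\log(2n)}-1\ \le\ \mathcal R_n(\mathcal F)\ \le\ C\,\Psi_n\log(2n)+2 .$$

The upper bound is attained by an explicit mixture. Its multiscale form recovers the polynomial rates given by (2). It also removes the logarithmic factors from the rates of Jia, Polyanskiy and Rakhlin (2025), except at one critical exponent where a logarithm is necessary.

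We then show that the sequential entropy in (2), which is defined on binary trees, controls regret on arbitrary outcome spaces as well. It is applied to the experts viewed as scalar functions of the pair $(x,y)$.

### 1.2 Related Work

Without contexts, the minimax regret is the logarithm of the Shtarkov (1987) sum. Liu, Attias and Roy (2024) extended this identity to contexts for finite alphabets. Building on Wu et al. (2022), they sharpened (2) to $\inf_\gamma\{n\log(1+2\gamma)+\mathcal H_\infty\}$. Their identity is exact, but it does not describe the regret through covering numbers.

The closest work is that of Jia et al. (2025), who chain over sequential covers of the square roots of the experts. Their upper bound depends polynomially on $|\mathcal Y|$. For binary outcomes and square-root entropy of order $\epsilon^{-p}$, they match it up to logarithms when $p\le2$, and when $p>2$ for experts with values in $[7/16,9/16]$. Our bounds match up to logarithms without any of these restrictions.

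For continuous outcomes, Opper and Haussler (1999) and Cesa-Bianchi and Lugosi (1999) require uniform covers of the log-densities. Other results treat particular models, such as Gaussian means (Mourtada, 2023) and monotone densities (Hore et al., 2026), or assume well-specified i.i.d. data (Bilodeau et al., 2023).

Several of our ingredients come from elsewhere.

- Fractional sequential covers are due to Alon et al. (2021) and Block et al. (2021). Building a cover by simulating a learner goes back to Ben-David et al. (2009).
- In classification, Hanneke et al. (2023) removed the dependence on the label set through a one-sided guarantee at the realized labels. Ashkezari and Ben-David (2026) gave a fractional version.
- Brackets for likelihood ratios appear in Wong and Shen (1995), and chaining with truncation in Ossiander (1987). Families of truncated quadratic distances are developed in Talagrand (2021), and online aggregation along a chain in Gaillard and Gerchinovitz (2015).
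- Our reduction to binary outcomes uses rejection sampling, in the spirit of noise-contrastive estimation (Gutmann and Hyvärinen, 2010).

### 1.3 Organization

Section 2 defines the entropy. Section 3 states the results and compares them with earlier bounds. Sections 4–6 prove the three theorems, and Section 7 discusses what remains open. Supporting calculations are in the appendices.

## 2 Preliminaries

**Outcomes and Contexts.** The context set $\mathcal X$ is arbitrary. The outcome space $\mathcal Y$ is standard Borel, and $\mu$ is a nonzero $\sigma$-finite measure on it. By the Borel isomorphism theorem, we may take $\mathcal Y$ to be a closed subset of $\mathbb R$. Integrals are with respect to $\mu$.

A density is a Borel function $\mathcal Y\to[0,\infty)$ with integral one. We do not identify densities that agree almost everywhere. Functions of the history, including the player's predictions, are jointly Borel in the outcomes for each fixed context sequence. We write $f_t=f(\cdot\mid x_t)$ and fix a strictly positive density $p_0$.

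We assume that $\mathcal F$ is nonempty and has an *envelope*: for each $x$, a finite Borel function $\bar f(\cdot\mid x)$ that dominates every $f(\cdot\mid x)$. This excludes only classes with infinite regret, since integrating $y_n,\dots,y_2$ out of (1) shows that $e^R\hat p_1$ is an envelope. Integrating out $y_1$ as well shows that $\mathcal R_n(\mathcal F)\ge0$.

**Sequential Entropy.** A binary tree $\mathbf w$ of depth $m$ is a sequence of maps $w_i(b)=w_i(b_1,\dots,b_{i-1})$, for $b\in\{0,1\}^m$. A set $V$ of real-valued trees covers a scalar class $\mathcal G$ on $\mathbf w$ at scale $\gamma$ if, for each $g\in\mathcal G$ and each $b$, some $\mathbf v\in V$ has $\max_i|g(w_i(b))-v_i(b)|\le\gamma$. The entropy $\mathcal H_\infty(\mathcal G,\gamma,m)$ is the supremum over $\mathbf w$ of the least possible $\log|V|$.

**Sequential Brackets.** For $\eta\in(0,1]$ and $a,b\ge0$, let

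$$d_\eta(a,b)=(a\vee b)\min\Big\{\eta,\ \frac{\log^2(a/b)}{\eta}\Big\},\qquad D_\eta(f,v)=\int d_\eta(f(y),v(y)),$$

with $d_\eta(a,0)=d_\eta(0,a)=\eta a$. For every $\kappa\in[1,2]$,

$$D_\eta(f,v)\le4\eta^{1-\kappa}\rho_\kappa(f,v),\qquad\text{where }\ \rho_\kappa(f,v)=\int\frac{|f-v|^\kappa}{(f\vee v)^{\kappa-1}}.\tag{3}$$

To see this, put $\ell=|\log(a/b)|$. Then $\min\{\eta,\ell^2/\eta\}\le\eta^{1-\kappa}\min\{1,\ell\}^\kappa$, and $\min\{1,\ell\}\le2(1-e^{-\ell})=2|a-b|/(a\vee b)$. Note that $\rho_1$ is the $L_1$ distance and $\rho_2(f,v)\le4\int(\sqrt f-\sqrt v)^2$.

A *bracket* is a sequence of functions $v_t:\mathcal Y\to[0,\infty)$, where $v_t$ is determined by $(x_{1:t},y_{1:t-1})$. These functions need not integrate to one. A *random bracket* also depends, jointly measurably, on a seed $\omega\sim\pi$.

**Definition 1.** A bracket *fits* $(f,x_{1:n},y_{1:n})$ at scale $(\eta,\gamma)$ if

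- **(B1)** $f_t(y_t)\le e^\eta v_t(y_t)$ for every $t\le n$, and
- **(B2)** $\sum_{t=1}^nD_\eta(f_t,v_t)\le n\gamma$.

The *sequential bracketing entropy* is

$$\mathcal H_{[\,]}(\mathcal F,\eta,\gamma,n)=\inf_{\text{random brackets}}\ \sup_{f\in\mathcal F,\,x_{1:n},\,y_{1:n}}\ \log\frac1{\pi(\text{the bracket fits})}.$$

If every triple is fitted by one of $N$ brackets, a uniform choice among them gives $\mathcal H_{[\,]}\le\log N$. We set

$$\Phi_n(\eta)=\inf_{\gamma>0}\{n\gamma+\eta\,\mathcal H_{[\,]}(\mathcal F,\eta,\gamma,n)\},\qquad\Psi_n=\sup_{0<\eta\le1}\Phi_n(\eta).$$

**Potentials.** We call finite nonnegative functions $M_t(x_{1:t},y_{1:t})$ a *potential* if $M_0=1$, $\int M_t\,d\mu(y_t)\le M_{t-1}$, and $M_t=0$ whenever $M_{t-1}=0$. A potential defines a player with

$$\prod_{t=1}^n\hat p_t(y_t)\ge M_n.\tag{4}$$

The player takes $M_t/M_{t-1}$ as a function of $y_t$, with $0/0=0$, and adds the multiple of $p_0$ that makes it a density.

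## 3 Minimax Regret Bounds

Our upper bound replaces the single trade-off in (2) by one trade-off for each dyadic value of $\eta$.

**Theorem 1.** *For every $\mathcal X$, $\mathcal Y$, $\mathcal F$ and every integer $J\ge0$,*

$$\mathcal R_n(\mathcal F)\le2^{1-J}n+81\sum_{j=0}^J\Phi_n(2^{-j}).$$

Each term of this sum is also a lower bound on the regret of the same class, up to a logarithm.

**Theorem 2.** *For every $\mathcal X$, $\mathcal Y$, $\mathcal F$ with $R:=\mathcal R_n(\mathcal F)+1<\infty$,*

$$\Psi_n\le R\,\big(28+2\log(2+n/R)\big).$$

**Corollary 1.** *For every class,*

$$\frac{\Psi_n}{28+2\log(n+2)}-1\le\mathcal R_n(\mathcal F)\le81(2+\log_2n)\,\Psi_n+2 .$$

*Moreover, $\mathcal R_n(\mathcal F)=o(n)$ if and only if $\Psi_n=o(n)$.*

*Proof.* The inequalities follow from $R\ge1$ and the choice $J=\lceil\log_2n\rceil$. If $\Psi_n=o(n)$, Theorem 1 gives $\limsup\mathcal R_n/n\le2^{1-J}$ for every $J$. The converse follows from Theorem 2, since $s\log(2+1/s)\to0$ as $s\to0$. ∎

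Neither logarithm can be removed, as we prove in Appendix D.

**Proposition 1.**

1. *For $1\le k\le n$, there is a class with $\mathcal R_n=2k$ and $\Psi_n\ge k\log(en/k)$.*
2. *For $n=4^s$, there are classes with $\Psi_n=O(\sqrt n)$ and $\mathcal R_n=\Omega(\sqrt n\log n)$.*

Two comments on these results are in order.

- Condition (B1) is needed even for finite alphabets. On $n^2$ labels, consider the distributions proportional to $1+\mathbf 1_A$ with $|A|=n$. Each is within $2/n$ of uniform in $L_1$, so without (B1), inequality (3) would give $\Psi_n\le8$. However, every sequence has likelihood $(2/(n^2+n))^n$ under some expert. Summing (1) over sequences gives $\mathcal R_n\ge n\log2-1$.
- Theorem 1 holds, with the same proof, if (1) and Definition 1 are both restricted to an arbitrary set of sequences. It therefore allows history-dependent context sets. Theorem 2 uses the fact that the available contexts do not depend on past outcomes.

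Our third theorem extends (2) using its original entropy. Let $r(\cdot\mid x)$ be a reference density. Let $\mathcal G$ be a class of functions $g:\mathcal X\times\mathcal Y\to[0,1]$, Borel in $y$, and define

$$f_g(y\mid x)=\frac{g(x,y)\,r(y\mid x)}{Z_g(x)},\qquad Z_g(x)=\int g(x,y)\,r(y\mid x).\tag{5}$$

Every class with finite regret has this form with $Z_g=1/B$, for any integer $B>e^{\mathcal R_1(\mathcal F)}$. One takes $r$ to be the prediction of a one-round player with regret at most $\log B$, and $g=f/(Br)$.

Call $\mathcal G$ *separable* if it has a countable subclass that is dense for pointwise convergence. Write $\mathcal R_m^{\rm bin}(\mathcal G)$ for the minimax regret of $\mathcal G$ in the binary game with context set $\mathcal X\times\mathcal Y$.

**Theorem 3.** *Let $\mathcal G$ be separable, and suppose that $Z_g(x)\ge1/B$ for all $g$ and $x$, where $B$ is an integer. Then $\mathcal F=\{f_g:g\in\mathcal G\}$ satisfies*

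$$\mathcal R_n(\mathcal F)\le\mathcal R_{Bn}^{\rm bin}(\mathcal G)+\log2\le\inf_{\gamma>0}\{2Bn\gamma+\mathcal H_\infty(\mathcal G,\gamma,Bn)\}+\log2 .$$

Thus sequential entropy $O(\gamma^{-p})$ gives regret $O((Bn)^{p/(p+1)})$ on every outcome space. The Lipschitz classes for which Bilodeau et al. (2020) proved this exponent optimal are a special case with $B=2$.

### 3.1 Further Examples

In both examples, the experts have the form (5) with $Z_g\ge1/B$, and the dimension of $\mathcal Y$ is unrestricted.

**Example 1 (Energy-Based Models).** Let $g=e^{-E}$, where $E\ge0$ ranges over a separable class with sequential entropy $\tilde O(\gamma^{-p})$. The map $E\mapsto e^{-E}$ is $1$-Lipschitz, so $\mathcal R_n(\mathcal F)=\tilde O((Bn)^{p/(p+1)})$. The normalizing constants do not have to be covered.

**Example 2 (Kernel Models).** Let $g=(1+\langle w,\varphi(x,y)\rangle)/2$, with $w$ and $\varphi(x,y)$ in the unit ball of a separable Hilbert space. Jia et al. (2025) show that $\mathcal R_m^{\rm bin}(\mathcal G)=\tilde O(\sqrt m)$. Hence $\mathcal R_n(\mathcal F)=\tilde O(\sqrt{Bn})$, although the densities may vanish and the loss need not be convex in $w$.

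### 3.2 Comparing to Previous Regret Bounds

Appendix B evaluates Theorem 1 under polynomial entropy growth.

**Proposition 2.** *Let $\kappa\in[1,2]$, $\alpha>0$ and $1\le A\le n$. Suppose that for each $\gamma\in(0,1]$ there are at most $\exp(A\gamma^{-\alpha})$ brackets such that, for every $(f,x_{1:n},y_{1:n})$, one of them satisfies $f_t(y_t)\le v_t(y_t)$ for all $t$ and $\sum_t\rho_\kappa(f_t,v_t)\le n\gamma$. Then*

$$\mathcal R_n(\mathcal F)\le C_{\kappa,\alpha}\,n\cdot\begin{cases}(A/n)^{1/(\alpha+1)}&\text{if }(\kappa-1)\alpha<1,\\(A/n)^{1/(\alpha+1)}\log(2n)&\text{if }(\kappa-1)\alpha=1,\\(A/n)^{1/(\kappa\alpha)}&\text{if }(\kappa-1)\alpha>1.\end{cases}$$

For finite $\mathcal Y$, Liu et al. (2024, Theorem 3.2) prove that

$$\mathcal R_n(\mathcal F)=\sup_{\mathbf x}\ \log\sum_{y_{1:n}}\sup_{f\in\mathcal F}\prod_{t=1}^nf(y_t\mid x_t(y_{1:t-1})),\tag{6}$$

where $\mathbf x$ ranges over $\mathcal Y$-ary context trees. A regret bound on the sequences generated by one tree bounds the corresponding sum. So for finite $\mathcal Y$, the brackets in Proposition 2 may depend on the tree, as the covers in earlier work do.

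**Sequential entropy.** Adding $\gamma$ to both probabilities of a binary $\gamma$-cover gives a dominating bracket at $L_1$ distance $2\gamma$. The case $\kappa=1$, $\alpha=p$ recovers the rate $O(n^{p/(p+1)})$ of (2).

**Square-root entropy.** If $|\sqrt f-\sqrt v|\le\epsilon$ at every label, then $(\sqrt v+\epsilon)^2$ dominates $f$ and has $\rho_2\le16|\mathcal Y|\epsilon^2$. For fixed $\mathcal Y$ and square-root entropy $O(\epsilon^{-p})$, the case $\kappa=2$, $\alpha=p/2$ gives

$$O(n^{p/(p+2)})\ \ (p<2),\qquad O(\sqrt n\log n)\ \ (p=2),\qquad O(n^{1-1/p})\ \ (p>2).$$

Jia et al. (2025) obtain these exponents with additional polylogarithmic factors. The class in Proposition 1(2) has $p=2$ and shows that the remaining logarithm is necessary.

Each of the two earlier bounds is polynomially loose on some binary class. For the Hilbert ball, (2) gives $\tilde O(n^{2/3})$, while the regret is $\tilde O(\sqrt n)$. For Lipschitz experts in dimension $d\ge2$, square-root entropy gives $\tilde O(n^{1-1/(2d)})$, while the regret is $\Theta(n^{d/(d+1)})$. By Corollary 1, our bound is $O((\mathcal R_n+1)\log^2(2n))$ for every class.

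## 4 Proof of Theorem 1

We first link brackets at successive scales into a chain with small increments. We then write the end of the chain as a geometric mean and apply Bayesian mixing to each factor. The factor at scale $\eta$ has exponent $\eta$, which is why its entropy is charged only at rate $\eta$.

### 4.1 Clipped Chains

Put $\eta_j=2^{-j}$. Let $\lambda_0=\eta_J$ and $\lambda_j=\eta_j$ for $1\le j\le J$, so that $\sum_{j=0}^J\lambda_j=1$.

Given numbers $v_0,\dots,v_J\ge0$, set $u_0=v_0$. Let $u_j$ be the point of $[e^{-\eta_j}u_{j-1},e^{\eta_j}u_{j-1}]$ nearest to $v_j$. Let $\Delta_j=\log(u_j/u_{j-1})$, with $\Delta_j=0$ if $v_0=0$, and define

$$q_0=v_0,\qquad q_j=v_0\,e^{\Delta_j/\eta_j}\quad(1\le j\le J).$$

Then $q_j$ depends only on $v_0,\dots,v_j$. We also have $q_j\le ev_0$ and $\prod_jq_j^{\lambda_j}=u_J$.

**Lemma 1.** *Let $f\ge0$ be a number.*

1. *If $f\le e^{\eta_j}v_j$ for all $j$, then $f\le e^{\eta_J}u_J$.*
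2. *In all cases, $\sum_{j=0}^J\lambda_jq_j\le(1+\eta_J)f+81\sum_{j=0}^Jd_{\eta_j}(f,v_j)$.*

The proof is in Appendix A. We apply the first part at the realized outcome and integrate the second over all outcomes.

### 4.2 The Mixture

We may assume that each $\Phi_n(\eta_j)$ is finite. Choose $\gamma_j>0$ and finite $h_j>\mathcal H_{[\,]}(\mathcal F,\eta_j,\gamma_j,n)$. Take random brackets $(v_{j,t})_t$, with independent seeds $\omega_j$, such that the $j$th fits any given triple at scale $(\eta_j,\gamma_j)$ with probability at least $e^{-h_j}$.

Replace $v_{0,t}$ by $\min\{v_{0,t},\bar f(\cdot\mid x_t)\}$. This preserves (B1). It also preserves (B2), because $d_\eta(a,\cdot)$ is nondecreasing on $[a,\infty)$.

Apply the construction of Section 4.1 pointwise to obtain functions $u_{j,t}$ and $q_{j,t}$. Define

$$Z_{j,t}=\int q_{j,t},\qquad\bar q_{j,t}=e^{1-Z_{j,t}}q_{j,t},\qquad L_{j,t}=\prod_{s\le t}\bar q_{j,s}(y_s),$$

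with $e^{-\infty}=0$. Since $ze^{1-z}\le1$, we have $\int\bar q_{j,t}\le1$. Set

$$M_t=\mathbb E_{\omega_0}\prod_{j=0}^J\big(\mathbb E_{\omega_1,\dots,\omega_J}L_{j,t}\big)^{\lambda_j}.$$

Tonelli's theorem and Hölder's inequality give $\int M_t\,d\mu(y_t)\le M_{t-1}$. Moreover, $M_0=1$ and $M_t\le e^2\bar f(y_t\mid x_t)M_{t-1}$. Hence $M$ is a potential.

### 4.3 Bounding the Regret

Fix $(f,x_{1:n},y_{1:n})$, and let $E_j$ be the event that the $j$th bracket fits. By the second part of Lemma 1,

$$\sum_j\lambda_jZ_{j,t}\le1+\eta_J+81\sum_jD_{\eta_j}(f_t,v_{j,t}).$$

On $\bigcap_jE_j$, this inequality, (B2) and the first part of Lemma 1 yield

$$\prod_jL_{j,n}^{\lambda_j}=\prod_tu_{J,t}(y_t)\,e^{1-\sum_j\lambda_jZ_{j,t}}\ge\exp\Big(-2n\eta_J-81\sum_jn\gamma_j\Big)\prod_tf_t(y_t).\tag{7}$$

Let $\tilde{\mathbb E}$ denote expectation over $\omega_1,\dots,\omega_J$ conditioned on $E_1\cap\dots\cap E_J$. The seeds are independent, and $L_{j,n}$ depends only on $\omega_0,\dots,\omega_j$. Therefore

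$$\mathbb E_{\omega_1,\dots,\omega_J}L_{j,n}\ge e^{-(h_1+\dots+h_j)}\,\tilde{\mathbb E}L_{j,n}.$$

Hölder's inequality gives $\prod_j(\tilde{\mathbb E}L_{j,n})^{\lambda_j}\ge\tilde{\mathbb E}\prod_jL_{j,n}^{\lambda_j}$. Restricting $\omega_0$ to $E_0$ and using (7) and (4), we obtain a player with regret at most

$$h_0+\sum_{j=1}^J\eta_j\sum_{i=1}^jh_i+2n\eta_J+81\sum_{j=0}^Jn\gamma_j\ \le\ 2n\eta_J+\sum_{j=0}^J(81n\gamma_j+2\eta_jh_j).$$

Taking the infimum over the $h_j$ and $\gamma_j$ completes the proof. ∎

## 5 Proof of Theorem 2

We turn a good player into a random bracket by running it on the true contexts and on simulated outcomes $z_t$. If its prediction violates (B1), we feed it the true outcome. Otherwise we feed it a sample chosen to expose its distance from the expert. In both cases the approximation error is charged to the player's regret on the simulated sequence.

The following lemma, proved in Appendix C, supplies the sampling distribution.

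**Lemma 2.** *Let $f$ and $p>0$ be densities, and let $\eta\in(0,1]$. Put $\ell=\log(f/p)$, let $\phi$ be $\ell/\eta$ clipped to $[-1,1]$, and define*

$$\tilde f=f\cdot\Big(1+\tfrac12\big(\phi-\textstyle\int f\phi\big)\Big).$$

*Then $\tilde f$ is a density, $\int\tilde f\,\ell_-\le2$, and $\Gamma=\int\tilde f\,\ell\in[0,\infty]$ satisfies*

$$D_\eta(f,p)\le8\Gamma,\qquad\eta\,\mathrm{KL}(\tilde f\,\|\,p)\le\tfrac32\Gamma .$$

### 5.1 The Random Bracket

Take a player with regret at most $R-1/2$, and mix each prediction with $p_0$, giving $p_0$ weight $1-e^{-1/(2n)}$. The new player has strictly positive predictions and regret at most $R$. Fix $\eta\in(0,1]$ and put $\theta=1/(2+n/R)$, so that $\theta\le1/2$ and $n\theta\le R$.

Under $\pi$, the seed consists of i.i.d. triples $(k_t,i_t,U_t)$, distributed as follows.

- We have $k_t=0$ with probability $1-\theta$, and $k_t=k\ge1$ with probability $\theta2^{-k}$.
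- Given $k_t$, the index $i_t$ is uniform on $\{0,\dots,\lfloor e^{k_t\eta}\rfloor\}$.
- Independently, $U_t$ is uniform on $(0,1)$.

Let $p_t$ be the player's prediction given $(x_{1:t},z_{1:t-1})$, and let $P_t$ be the corresponding probability measure.

If $k_t=0$, set $v_t=p_t$ and let $z_t$ be the $U_t$-quantile of $P_t$. If $k_t\ge1$, set $z_t=y_t$ and

$$v_t(y)=\mathbf 1\{y\in A_t\}\min\Big\{e^{k_t\eta}p_t(y),\frac1{\mu(\{y\})}\Big\},\qquad A_t=\big\{y:\lfloor e^{k_t\eta}P_t((-\infty,y))\rfloor=i_t\big\},$$

with $1/0=\infty$. In both cases $v_t$ is determined measurably by the seed, $x_{1:t}$ and $y_{1:t-1}$. So this is a random bracket.

We claim that $\int v_t\le2$ when $k_t\ge1$. Any $a<b$ in $A_t$ satisfy $P_t([a,b))<e^{-k_t\eta}$. Hence $A_t$, with its largest point removed if it has one, has $P_t$-mass at most $e^{-k_t\eta}$. This part contributes at most $1$ to the integral, and so does the largest point.

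### 5.2 A Change of Measure

Fix $(f,x_{1:n},y_{1:n})$ and write $\ell_t=\log(f_t/p_t)$. We define a second law $Q$ for the seed, one round at a time. Conditionally on the earlier triples, let $\Gamma_t$ be the $Q$-mean of $\ell_t(z_t)$. Let $I_t$ be the KL divergence of the conditional law of the $t$th triple under $Q$ from its law under $\pi$.

**Case 1: $\ell_t(y_t)\le\eta$.** Let $\tilde f_t$ be given by Lemma 2 for $(f_t,p_t)$. Set $k_t=0$, leave the conditional law of $i_t$ unchanged, and reweight the law of $U_t$ by $\tilde f_t(z_t)/p_t(z_t)$. Then $z_t$ has density $\tilde f_t$, and (B1) holds in round $t$. By Lemma 2,

$$D_\eta(f_t,v_t)\le8\Gamma_t,\qquad\eta I_t=\eta\log\frac1{1-\theta}+\eta\,\mathrm{KL}(\tilde f_t\|p_t)\le2\theta+\tfrac32\Gamma_t .$$

**Case 2: $\ell_t(y_t)>\eta$.** Set $k_t=\lfloor\ell_t(y_t)/\eta\rfloor\ge1$, choose $i_t$ so that $y_t\in A_t$, and leave $U_t$ uniform. Since $f_t(y_t)\le e^{(k_t+1)\eta}p_t(y_t)$ and $f_t(y_t)\le1/\mu(\{y_t\})$, condition (B1) holds in round $t$. Here $\Gamma_t=\ell_t(y_t)\ge k_t\eta$, so

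$$D_\eta(f_t,v_t)\le\eta\int(f_t+v_t)\le3\Gamma_t,$$

$$\eta I_t\le\eta\big(\log(1/\theta)+k_t\log2+k_t\eta+\log2\big)\le(3+\log(1/\theta))\,\Gamma_t .$$

The regret guarantee on $(x_{1:n},z_{1:n})$ gives $\sum_t\ell_t(z_t)\le R$ for every seed. The negative parts of the summands are $Q$-integrable by Lemma 2, so $\mathbb E_Q\sum_t\Gamma_t\le R$. Summing the bounds above and using the chain rule for KL divergence, we get

$$\mathbb E_Q\sum_tD_\eta(f_t,v_t)\le8R,\qquad\eta\,\mathrm{KL}(Q\|\pi)\le(5+\log(1/\theta))\,R .$$

Let $E$ be the event that the bracket fits at scale $(\eta,16R/n)$. Markov's inequality gives $Q(E)\ge1/2$. By data processing,

$$\mathrm{KL}(Q\|\pi)\ge Q(E)\log\frac1{\pi(E)}-\log2 .$$

Since $R\ge1$, it follows that $\eta\log(1/\pi(E))\le(12+2\log(1/\theta))R$. The random bracket does not depend on the triple that we fixed. Thus

$$\Phi_n(\eta)\le16R+(12+2\log(2+n/R))\,R$$

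for every $\eta\in(0,1]$. ∎

## 6 Proof of Theorem 3

One can sample from $f_g$ by proposing points from $r$ and accepting each with probability $g$. We let a binary player supply the acceptance probabilities, and we predict with the law of the accepted points. Put $m=Bn$ and $\varrho=\mathcal R_m^{\rm bin}(\mathcal G)$.

### 6.1 A Measurable Binary Player

First let $\mathcal G$ be countable. Write $g^1=g$ and $g^0=1-g$. For $L\in[0,1]^{\mathcal G}$, define

$$W_k(L)=\sup_{\mathbf w}\sum_{b\in\{0,1\}^k}\sup_gL_g\prod_{i=1}^kg^{b_i}(w_i(b)),$$

where $\mathbf w$ ranges over $(\mathcal X\times\mathcal Y)$-valued binary trees. This is a supremum of continuous functions of $L$, so it is Borel. We have $W_k(L)\ge\sup_gL_g$, and $W_m(\mathbf 1)=e^\varrho$ by (6).

For a context $w$, let $L^b=(L_g\,g^b(w))_g$. Joining two trees under the root $w$ shows that $W_k(L)\ge W_{k-1}(L^0)+W_{k-1}(L^1)$.

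We use a variant of the contextual NML rule of Liu et al. (2024). In round $i$, let $L$ be the vector of past likelihoods. Assign label $b$ the probability $W_{m-i}(L^b)/W_{m-i+1}(L)$, with $0/0=0$, and split any remaining mass equally. Let $\hat b_i$ be the probability given to the realized label $b_i$. Telescoping gives

$$\prod_{i\le s}\hat b_i\ge e^{-\varrho}\prod_{i\le s}g^{b_i}(w_i)\qquad\text{for all }s\le m\text{ and }g\in\mathcal G.\tag{8}$$

These predictions are Borel in the $\mathcal Y$-coordinates of the contexts. For separable $\mathcal G$, apply the construction to a countable dense subclass. Inequality (8) then extends to $\mathcal G$ by taking limits.

### 6.2 Integrating Out the Rejections

Given $0=s_0<s_1<\dots<s_t\le m$, form a binary transcript as follows. Round $i\in(s_{k-1},s_k]$ has context $(x_k,z_i)$ and label $\mathbf 1\{i=s_k\}$, and $z_{s_k}=y_k$. Define

$$M_t=\sum_{0<s_1<\dots<s_t\le m}\int\prod_{k=1}^t\ \prod_{i=s_{k-1}+1}^{s_k}r(z_i\mid x_k)\,\hat b_i,$$

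where the integral is over the rejected points, that is, the $z_i$ with label $0$.

Fix the transcript through round $s_{t-1}$. Summing the last block over $s_t$ and integrating its rejected points gives at most $m\,r(y_t\mid x_t)$. Integrating over $y_t$ as well gives the probability of another acceptance by round $m$, which is at most one. Hence $M$ is a potential.

By (8), for every $g$,

$$\begin{aligned}M_n&\ge e^{-\varrho}\sum_{0<s_1<\dots<s_n\le m}\ \prod_{t=1}^ng(x_t,y_t)\,r(y_t\mid x_t)\,(1-Z_g(x_t))^{s_t-s_{t-1}-1}\\&=e^{-\varrho}\ \mathbb P(N_1+\dots+N_n\le m)\prod_{t=1}^nf_g(y_t\mid x_t).\end{aligned}$$

Here the $N_t\ge1$ are independent geometric variables with success probabilities $Z_g(x_t)\ge1/B$. The probability in the display is therefore at least $\mathbb P(\mathrm{Bin}(Bn,1/B)\ge n)$. This is at least $1/2$, because an integer mean of a binomial law is also its median (Kaas and Buhrman, 1980).

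Now (4) gives the first inequality of the theorem. The second follows from the bound $\varrho\le m\log(1+2\gamma)+\mathcal H_\infty(\mathcal G,\gamma,m)$ of Liu et al. (2024, Theorem 3.7). ∎

## 7 Discussion

Sequential bracketing entropy determines the minimax regret on every standard Borel outcome space up to logarithmic factors. It also determines exactly which classes admit sublinear regret. By Proposition 1, a characterization up to constants would need a different quantity.

Our lower bound replaces true outcomes by simulated ones, so it does not cover context sets that are constrained by past outcomes. The players we construct are not computationally efficient. We leave both questions open.

## A Proof of Lemma 1

For the first part, note that $u_j\ge\min\{v_j,e^{\eta_j}u_{j-1}\}$ and $\eta_{j-1}=2\eta_j$. Induction gives $u_j\ge e^{-\eta_j}f$.

For the second part, write $\delta_j=d_{\eta_j}(f,v_j)$. If $v_0=0$, the left side vanishes. Otherwise, if $f=0$ or $|\log(v_0/f)|>1/3$, then $\delta_0\ge v_0/9$, and the left side is at most $ev_0\le25\delta_0$.

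In the remaining case, $f>0$ and $v_0\le1.4f$. Since $e^z\le1+z+z^2$ for $|z|\le1$, and $1+z\le e^z$ for all $z$,

$$\sum_{j=0}^J\lambda_jq_j\le v_0\Big(1+\sum_{j=1}^J\Delta_j+\sum_{j=1}^J\frac{\Delta_j^2}{\eta_j}\Big)\le u_J+v_0\sum_{j=1}^J\frac{\Delta_j^2}{\eta_j}.\tag{9}$$

Let $a_j=\log(v_j/f)$. Let $\tau\ge1$ be the first index with $|a_\tau|>\eta_\tau/3$, or $\tau=J+1$ if there is none.

For $1\le j<\tau$ we have $|a_j-a_{j-1}|\le\eta_j$. By induction, $u_j=v_j$ and $\Delta_j=a_j-a_{j-1}$. Consequently,

$$\frac{f\Delta_j^2}{\eta_j}\le\frac{2fa_j^2}{\eta_j}+\frac{4fa_{j-1}^2}{\eta_{j-1}}\le2\delta_j+4\delta_{j-1}.$$

These indices contribute at most $9\sum_{j<\tau}\delta_j$ to the right side of (9).

If $\tau=J+1$, then $u_J\le e^{\eta_J/3}f\le(1+\eta_J)f$, and we are done.

If $\tau\le J$, the indices $j\ge\tau$ contribute at most $v_0\sum_{j\ge\tau}\eta_j\le3\eta_\tau f$. Also,

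$$\log(u_J/f)\le a_{\tau-1}+2\eta_\tau\le8\eta_\tau/3 .$$

By convexity, $e^{8s/3}\le1+6s$ on $[0,1/2]$, so $u_J\le f+6\eta_\tau f$. Hence (9) is at most $f+9\sum_{j<\tau}\delta_j+9\eta_\tau f$. The definition of $\tau$ gives $\eta_\tau f\le9\delta_\tau$, which completes the proof. ∎

## B Proof of Proposition 2

By (3), $\Phi_n(\eta)\le4\eta^{1-\kappa}n\gamma+\eta A\gamma^{-\alpha}$ for every $\gamma\in(0,1]$. Choosing $\gamma=(A\eta^\kappa/n)^{1/(\alpha+1)}$ gives

$$\Phi_n(\eta)\le5n\,(A/n)^{1/(\alpha+1)}\,\eta^{(1-(\kappa-1)\alpha)/(\alpha+1)}.\tag{10}$$

We substitute this into Theorem 1.

- If $(\kappa-1)\alpha<1$, the series converges geometrically, and we let $J\to\infty$.
- If $(\kappa-1)\alpha=1$, the bound (10) does not depend on $\eta$, and we take $J=\lceil\log_2n\rceil$.
- If $(\kappa-1)\alpha>1$, the sum of the bounds (10) is at most a constant times its last term. We choose $2^{-J}$ within a factor of two of $(A/n)^{1/(\kappa\alpha)}$, which makes that term $O(n2^{-J})$. ∎

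## C Proof of Lemma 2

Let $\bar\phi=\int f\phi\in[-1,1]$, $S=\int f\phi^2$ and $K=\mathrm{KL}(f\|p)$. Then $0\le\tilde f\le2f$ and $\int\tilde f=1$. Since $f\ell_-\le p$, we have $\int\tilde f\ell_-\le2$. Using $\phi\ell\ge\eta\phi^2$, we obtain

$$\Gamma=(1-\bar\phi/2)K+\tfrac12\int f\phi\ell\ \ge\ \tfrac12(K+\eta S).$$

The KL divergence is at most the $\chi^2$-divergence, so $\mathrm{KL}(\tilde f\|f)\le S/4$. Therefore

$$\eta\,\mathrm{KL}(\tilde f\|p)=\eta\,\mathrm{KL}(\tilde f\|f)+\eta\Gamma\le\tfrac32\Gamma .$$

Finally, $D_\eta(f,p)=\eta\int(f\vee p)\phi^2$. Where $p\le4f$, the integrand is at most $4f\phi^2$. Where $p>4f$, it is at most $p\le4(\sqrt p-\sqrt f)^2$. Since $\int(\sqrt p-\sqrt f)^2\le K$, we conclude that $D_\eta(f,p)\le4\eta S+4K\le8\Gamma$. ∎

## D Proof of Proposition 1

**Part 1.** Take $\mathcal Y=[0,1]$ with Lebesgue measure, a single context, and

$$\mathcal F=\{1+(e^2-1)\mathbf 1_A:|A|\le k\}.$$

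The prediction $1+(e^2-1)\mathbf 1_{\{y_1,\dots,y_{t-1}\}}$ falls short of an expert only at the first visit to each point of $A$. Hence $\mathcal R_n\le2k$. Every sequence has likelihood at least $e^{2k}$ under some expert, so integrating (1) gives $\mathcal R_n\ge2k$.

Fix a random bracket and a scale $(1,\gamma)$. Draw $y_1,\dots,y_n$ independently and uniformly. Draw a uniform $k$-subset $T$ of the rounds, and let $A=\{y_t:t\in T\}$. For a fixed seed, put $V_t=\{y:v_t(y)\ge e\}$ and $N=\#\{t:y_t\in V_t\}$.

Condition (B1) requires $y_t\in V_t$ for all $t\in T$. Every expert equals $1$ almost everywhere, so (B2) requires $\sum_t\mu(V_t)\le a:=n\gamma/e$.

Each $V_t$ is determined before $y_t$ is drawn. So for every $s>0$,

$$\mathbb E\big[(1+s)^Ne^{-s\sum_t\mu(V_t)}\big]\le1 .$$

Given the outcomes, the probability that $y_t\in V_t$ for all $t\in T$ is $\binom Nk/\binom nk$. Using $\binom Nk\le s^{-k}(1+s)^N$ with $s=k/a$, the probability of a fit is at most

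$$s^{-k}e^{sa}\Big/\binom nk\le(ea/n)^k=\gamma^k .$$

Averaging over the seed shows that $\mathcal H_{[\,]}(\mathcal F,1,\gamma,n)\ge k\log(1/\gamma)$. Thus

$$\Psi_n\ge\inf_{\gamma>0}\{n\gamma+k\log(1/\gamma)\}=k\log(en/k).$$

**Part 2.** We use a standard multiscale sign construction. Let $\mathcal X=\{1,\dots,n\}$ with $n=4^s$, and let $\mu$ be the uniform probability on $\mathcal Y=\{\pm1\}$. For $s\le j\le2s$, split $\mathcal X$ into $2^j$ equal blocks, and let $I_j(x)$ be the block containing $x$. The experts are

$$f(y\mid x)=1+y\,h(x),\qquad h(x)=\frac18\sum_{j=s}^{2s}2^{-j/2}\sigma_{j,I_j(x)},$$

with arbitrary signs $\sigma_{j,I}$. Note that $|h|\le n^{-1/4}/2$.

For $\epsilon\in(0,1]$, let $h'$ keep only the levels with $2^j\le\epsilon^{-2}$. This involves at most $2\epsilon^{-2}$ signs, and $|h-h'|\le\epsilon/2$. The bracket $1+yh'(x)+\epsilon/2$ dominates $f$ and has $\rho_2\le2\epsilon^2$. So (10) applies with $\kappa=2$, $\alpha=1$ and $A=3$, and it gives $\Psi_n\le5\sqrt{3n}$.

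For the regret, take $x_t=t$ and independent uniform signs $y_t$. Integrate (1), and apply Jensen's inequality and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. This gives

$$\mathcal R_n\ge\mathbb E\sup_\sigma\sum_ty_th(t)-\frac{\sqrt n}4=\frac18\sum_{j=s}^{2s}2^{-j/2}\sum_I\mathbb E\Big|\sum_{t\in I}y_t\Big|-\frac{\sqrt n}4,$$

where $I$ ranges over the $2^j$ blocks of level $j$. By Khintchine's inequality, each expectation is at least $\sqrt{n2^{-j}/2}$. Therefore

$$\mathcal R_n\ge\frac{(s+1)\sqrt n}{8\sqrt2}-\frac{\sqrt n}4=\Omega(\sqrt n\log n).\qquad∎$$
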